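\documentclass[10pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}{Algorithm}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\Rp}{\R_{\ge0}}
\newcommand{\eps}{\varepsilon}
\newcommand{\yr}{y_{\rm ref}}
\newcommand{\um}{u_{\max}}
\newcommand{\uM}{u_{\rm MPC}}
\newcommand{\oT}{\mathbf T}
\newcommand{\me}{\mathrm e}
\newcommand{\dd}{\,\mathrm d}

\title{On the number of input updates that model predictive control needs
for tracking with prescribed performance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

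\begin{abstract}
We compare sampled-data model predictive control (MPC) with the best piecewise
constant input, chosen with knowledge of the entire future, that meets the same
error funnel and the same input bound with an arbitrarily small fixed margin.
For every controllable and observable linear system, and every horizon $T$ above
a threshold independent of the reference, we give a scheme that is recursively
feasible whenever such an input exists. If that input has $M$ pieces, the scheme
makes $O\big(M\,\Phi(t/(MT))\big)$ additional updates up to time $t$. Here
$\Phi(s)$ is $\min\{1,s\}$, $\log(1+s)$, or $s$, according to whether the step
response is bounded, grows polynomially, or grows exponentially. No controller
with horizon $T$ achieves a smaller worst-case order; in the bounded case we show
this for small margins and step responses that do not tend to zero. The
logarithmic upper bound extends, in sufficiently narrow funnels, to Lipschitz
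nonlinear systems of any relative degree with positive definite gain that start
on the reference.
\end{abstract}

\section{Introduction}
Tracking with prescribed performance means keeping the output error inside a
given time-varying bound, the funnel~\cite{IRS}. Model predictive control (MPC)
achieves this for nonlinear systems with stable internal dynamics if the
admissible input is large enough, see~\cite{BDIW} for relative degree one,
\cite{BD} for higher relative degree, and~\cite{Thesis} for a comprehensive
account. Building on the zero-order-hold controller of~\cite{Lanza},
Dennst\"adt, Lanza, and Worthmann~\cite{DLW} proved for relative degree one that
piecewise constant inputs suffice. Their step length and input bound come from
worst-case estimates. In their example the certified step length is $0.0047$,
although $0.2$ works in simulation. They ask how to reduce this conservatism,
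and how to respect an input bound given in advance without losing the guarantee
between samples.

Sharper estimates cannot close this gap, because the effort actually needed
depends on the particular reference and disturbance. We therefore take as a
benchmark the piecewise constant input with the fewest updates for the task at
hand, selected with knowledge of the whole future. How close can a controller
come if it sees only $T$ time units ahead?

Saving updates is the purpose of minimum attention control~\cite{Brockett,DTH},
self-triggered MPC~\cite{GH}, and event-triggered funnel control~\cite{SB}.
Quantitative guarantees in this area are scarce, as noted in~\cite{NGC}, and
typically compare with periodic sampling, see, e.g.,~\cite{AH}. The closest
comparison with an offline optimum that we know is due to Yi and
Zhang~\cite{YZ}. They count the messages needed to keep an estimate close to a
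signal and obtain logarithmic competitive ratios, also when linear predictions
are sent. Their estimate can be reset at will, so there is no plant to steer and
no input bound, and the signal is not previewed.

In this paper, we determine the order of the number of updates lost through a
finite horizon. The benchmark input must meet the funnel and the input bound
with a relative margin $\eps>0$, which may be arbitrarily small. Consider a
controllable and observable linear system, possibly non-square or non-minimum
phase, and a horizon $T$ above a fixed threshold. Our scheme is feasible as soon
as a benchmark input exists, with no further condition on the input bound. If
that input has $M$ pieces, the number of \emph{additional} updates up to time $t$
is at most of order
\[
\begin{array}{ll}
\min\{M,\,t/T\} & \text{if the step response is bounded,}\\[2pt]
M\log\big(1+t/(MT)\big) & \text{if it grows polynomially,}\\[2pt]
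t/T & \text{if it grows exponentially.}
\end{array}
\]
In particular, the update rate always exceeds that of the benchmark by at most
$O(1/T)$. All three orders are optimal among controllers with horizon $T$, the
first provided that $\eps$ is small and the step response does not tend to zero.
The upper bounds tolerate model mismatch. This yields the logarithmic bound for
nonlinear systems of any relative degree, under Lipschitz conditions and in
narrow funnels. For the setting of~\cite{DLW} we also give an additive bound that
holds for every funnel and every horizon, provided the input can dominate the
drift.

Three ingredients have precedents. Splitting time into phases in which one
constant hypothesis remains consistent is the method of~\cite{YZ}. Paying a
bounded price per planning window is familiar from fixed-horizon algorithms in
online optimization~\cite{LLWA}. Planning a trajectory that need not start at the
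measured state resembles the artificial references of~\cite{Limon}.

Section~\ref{Sec:Sys} describes the systems and the objective.
Section~\ref{Sec:MPC} contains the algorithm and the main results,
Theorems~\ref{Th:Upper} and~\ref{Th:Lower}. Section~\ref{Sec:App} applies them,
and Section~\ref{Sec:Concl} concludes. All proofs are in the appendix.

\medskip\noindent\textbf{Nomenclature.}
$\|\cdot\|$ is the Euclidean norm or the induced matrix norm, and
$\|\cdot\|_\infty$ the essential supremum norm. A \emph{step function} is
right-continuous and piecewise constant, with finitely many jumps on bounded
intervals. Its \emph{pieces} on an interval $I$ are the maximal subintervals on
which it is constant. We write $N(u;I)$ for their number and set
$N_t(u):=N(u;[0,t))$.

\section{System class and control objective}\label{Sec:Sys}
\subsection{System class}
We study systems
\begin{equation}\label{eq:Sys}
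\dot x(t)=Ax(t)+BG(t)u(t)+d(t)+w(t),\qquad y(t)=Cx(t),\qquad x(0)=x^0,
\end{equation}
with measured state $x(t)\in\R^n$ and input $u(t)\in\R^m$. The gain $G$ and the
signal $d\in L^\infty_{\rm loc}(\Rp,\R^n)$ are known over the prediction horizon.
The term $w$ is unknown and may depend causally on $x$ and $u$. The \emph{model}
is~\eqref{eq:Sys} with $w=0$.

\begin{definition}
System~\eqref{eq:Sys} is of
\begin{itemize}
\item \emph{type L} if $(A,B)$ is controllable, $(A,C)$ is observable, and
$G\equiv I$;
\item \emph{type I} if $(A,B,C)$ is the chain of $r\ge1$ integrators in $\R^m$,
and $G$ has Lipschitz constant $g_L$ and satisfies $\|G(t)\|\le g_+$ and
$\langle v,G(t)v\rangle\ge g_-\|v\|^2$ for all $t,v$, where $g_->0$.
\end{itemize}
\end{definition}

Type~I will represent nonlinear systems, see Section~\ref{Sec:App}. For type~L,
let $S(t):=C\int_0^t\me^{A\sigma}B\dd\sigma$ be the step response and define
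\begin{equation}\label{eq:Phi}
\Phi(s):=\begin{cases}
\min\{1,s\},& S\text{ is bounded},\\
s,& A\text{ has an eigenvalue with positive real part},\\
\log(1+s),&\text{otherwise}.
\end{cases}
\end{equation}
By minimality, $S$ grows exponentially in the second case and polynomially in the
third. For type~I, set $\Phi(s):=\log(1+s)$.

\subsection{Control objective}
Given are a continuous reference $\yr$, a continuous funnel boundary $\psi$ with
$0<\psi_-\le\psi\le\psi_+$, both known over the prediction horizon, and a bound
$\um>0$. With $e:=y-\yr$, we seek a step input with few pieces such that
\begin{equation}\label{eq:Obj}
\|u(t)\|\le\um\quad\text{and}\quad\|e(t)\|\le\psi(t)\qquad\text{for all }t\ge0.
\end{equation}
Fix a margin $\eps\in(0,1)$.

\begin{definition}
A \emph{comparison input} is a step function $u^*$ on $\Rp$ with
$\|u^*\|_\infty\le(1-\eps)\um$ whose tracking error satisfies
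$\|e^*(t)\|\le(1-\eps)\psi(t)$ for all $t\ge0$.
\end{definition}

The controller does not know any comparison input. A constant is called
\emph{structural} if it depends only on $A,B,C,g_\pm,g_L,\psi_\pm,\um$, and
$\eps$. Thus it is independent of $d$, $\yr$, $x^0$, the horizon, and time.

We assume that there is a bounded set $W\subset\R^n$ such that, for every step
input bounded by $\um$, the solution of~\eqref{eq:Sys} exists and satisfies
$w(t)\in W$ as long as the error has not left the funnel. We fix a \emph{validity
time} $H\in(0,\infty]$ of the model, that is, a number with
\begin{equation}\label{eq:H}
\int_0^H\sup_{w\in W}\|C\me^{A\sigma}w\|\dd\sigma\le\rho,\qquad
\rho:=\frac{\eps\psi_-}{6}.
\end{equation}
For an exact model we take $W=\{0\}$ and $H=\infty$.

\section{Sampled-data MPC with few updates}\label{Sec:MPC}
The scheme separates two tasks: finding a model trajectory that needs few
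updates, and moving the system onto it.

\begin{definition}
An error has \emph{level $i$} if its norm is at most $(1-\eps)\psi(t)+i\rho$ at
all times $t$ under consideration. An \emph{$i$-plan} on a compact interval is a
pair $(z,v)$, where $v$ is a step function with $\|v\|_\infty\le(1-\eps)\um$, the
function $z$ solves the model with input $v$, and $Cz-\yr$ has level $i$. The
initial value of $z$ is free.
\end{definition}

\begin{lemma}\label{Lem:Transfer}
There is a structural integer $T_0\ge1$ with the following property. For any
$3$-plans $(z_0,v_0)$ and $(z_1,v_1)$ on an interval $[s,s+T_0]$, there is an
input, bounded by $\um$ and constant on consecutive cells of length $1/T_0$, that
steers the model from $z_0(s)$ to $z_1(s+T_0)$ with an error of level $4$.
\end{lemma}

We call such an input a \emph{transfer}. It has at most $T_0^2$ pieces, however
irregular $d$, $\yr$, and the two plans are.

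\begin{algo}\label{Algo}\ \\
\textbf{Given:} the model, $\yr$, $\psi$, $\um$, $\eps$, $H$, and a horizon $T$
with $2T_0<T\le H$.\\
\textbf{Set} $\delta:=T-T_0$, $t_k:=k\delta$, and $k:=j:=0$. As current plan take
a $1$-plan on $[0,T_0]$ with $z(0)=x^0$.\\
\textbf{Steps:}
\begin{enumerate}[1.]
\item Measure $x(t_k)$. If $t_k+T-t_j\le H$, let $\mathcal C_k$ be the set of
$1$-plans on $[t_j,t_k+T]$ with constant input. Otherwise let
$\mathcal C_k:=\emptyset$.
\item Carry out the first applicable option.
\begin{enumerate}[(a)]
\item \emph{Hold.} If $\mathcal C_k\ne\emptyset$, $k>j$, and the current plan,
continued with its constant input, is a $2$-plan on $[t_j,t_k+T]$, keep this
plan.
\item \emph{Reselect.} If $\mathcal C_k\ne\emptyset$, take any element of
$\mathcal C_k$ as the new plan.
\item \emph{Optimize.} Set $j:=k+1$ and take as the new plan a solution of
\begin{equation}\label{eq:OCP}
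\text{minimize }\ N(v;[t_k,t_{k+1}))\ \text{ over all $1$-plans $(z,v)$ on }
[t_k,t_k+T].
\end{equation}
\end{enumerate}
\item Let $(z,v)$ be the plan now in force. In case (a), apply $v$ on
$[t_k,t_{k+1})$. In cases (b) and (c), apply on $[t_k,t_k+T_0)$ a transfer from
$x(t_k)$ to $z(t_k+T_0)$, and then $v$ on $[t_k+T_0,t_{k+1})$. Increase $k$ by
one and return to Step~1.
\end{enumerate}
\end{algo}

\begin{remark}
Option (b) and the transfer are convex feasibility problems in a fixed number of
variables. As in~\cite{DLW}, any stage cost may be used to choose among their
solutions. Problem~\eqref{eq:OCP} is not convex, and we make no claim about its
complexity. A suboptimal solution preserves feasibility and adds only its
optimality gap to the count below.
\end{remark}

\begin{remark}
Updates may be confined to a clock. Suppose that $\delta$ is a multiple of
$1/T_0$, and that plans and comparison inputs may jump only at the points of a
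given partition containing all multiples of $1/T_0$. Then the applied input jumps
only at these points, and Theorem~\ref{Th:Upper} holds with the same proof.
\end{remark}

\begin{theorem}\label{Th:Upper}
Let system~\eqref{eq:Sys} be of type L or I, let $2T_0<T\le H$, and assume that a
comparison input exists. Then Algorithm~\ref{Algo} is initially and recursively
feasible. Whatever choices are made in it, the applied input $\uM$ has the
following properties.
\begin{enumerate}[(i)]
\item $\|\uM(t)\|\le\um$ and $\|e(t)\|\le\psi(t)-\rho$ for all $t\ge0$.
\item With a structural constant $c$, every comparison input $u^*$ and every
$t\in\delta\N$ satisfy
\begin{equation}\label{eq:Main}
N_t(\uM)\le N_t(u^*)+c\,M\,\Phi\Big(\frac{t}{MT}\Big),\qquad
M:=N_{t+T_0}(u^*)+\frac tH.
\end{equation}
In particular, $N_t(\uM)\le N_t(u^*)+c\,t/T$.
\end{enumerate}
\end{theorem}

The idea is as follows. Because plans may start anywhere, a comparison input
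supplies a candidate in every window, wherever earlier decisions have taken the
system. Each change of plan then loses only one transfer. To count the changes,
note that plans selected successively in option (b) are separated by the gap
$\rho$ between levels $1$ and $2$, while they lie in a space of dimension at most
$n+m$. The function $\Phi$ measures how many separated plans can appear as time
passes.

The second main result shows that the additional term in~\eqref{eq:Main} is
inherent in the finite horizon. A \emph{controller with horizon $T$} is any rule
that assigns a step input to the data $(d,\yr)$ such that, for each $s$, the
input on $[0,s]$ depends only on the data on $[0,s+T]$. It need not respect
$\um$.

\begin{theorem}\label{Th:Lower}
Let system~\eqref{eq:Sys} be of type L with $w=0$ and $x^0=0$, and let $\psi$ be
constant. If $S$ is bounded, assume also that $S(t)\not\to0$ as $t\to\infty$ and
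that $\eps$ is sufficiently small, depending on $A,B,C,\psi,\um$. Then there are
structural constants $c_0,K>0$ such that the following holds for all $T\ge1$,
$t\ge KT$, and $M\in\N$. If a controller with horizon $T$ keeps the error in the
funnel whenever a comparison input exists, then there are bounded data $(d,\yr)$
and a comparison input $u^*$ with at most $M$ pieces on $\Rp$ for which its input
$u$ satisfies
\[
N_t(u)\ge N_t(u^*)+c_0\,M\,\Phi\Big(\frac{t}{MT}\Big).
\]
\end{theorem}

For example, suppose that the model is exact and a single constant input would
do. The worst-case number of updates of the best controller with horizon $T$ is
then of order $1$, $\log(t/T)$, or $t/T$, as the step response is bounded,
polynomially growing, or exponentially growing.

\begin{remark}
Unlike in~\cite{DLW}, the horizon has to exceed a threshold. This is unavoidable
when $\um$ is arbitrary. Take $\dot y=u+d$, $y(0)=0$, $\yr=0$, a constant $\psi$,
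and $\eps\le1/4$. Let $d$ be a rectangular pulse on $[s,s+T]$ with integral
$\pm3\psi/2$. For large $s$, a comparison input moves $y$ to $\mp3\psi/4$ in
advance. For a controller with horizon $T$, the value $y(s-T)$ does not depend on
the sign. If the controller respects $\um$, one of the signs gives
$|y(s+T)|\ge3\psi/2-2T\um$. So~\eqref{eq:Obj} requires $T\ge\psi/(4\um)$.
\end{remark}

\section{Applications}\label{Sec:App}
\subsection{The torsional oscillator}
The three-dimensional oscillator model simulated in~\cite{DLW} is minimal, with a
simple pole at zero and two stable poles. It is therefore of type L with
$\Phi(s)=\log(1+s)$. If some uniform step length $\tau$ admits a comparison
input, the long-run update rate of Algorithm~\ref{Algo} is at most $1/\tau+c/T$,
without $\tau$ being known. If some comparison input is eventually constant, only
$O(\log t)$ updates occur up to time $t$.

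\subsection{Nonlinear systems of any relative degree}
For $0\le\ell\le r-1$, write $\chi(y):=(y,\dot y,\dots,y^{(\ell)})$ and consider
\begin{equation}\label{eq:NL}
y^{(r)}(t)=f\big(\oT(\chi(y))(t)\big)+g\big(\oT(\chi(y))(t)\big)u(t),\qquad
y(t)\in\R^m,
\end{equation}
with an initial history on $[-\sigma_0,0]$. Here $f$ and $g$ are locally
Lipschitz and $g$ is pointwise positive definite, not necessarily symmetric. The
operator $\oT$ is causal, locally Lipschitz, and maps bounded sets of functions
to bounded sets, as in~\cite[Def.~2.1]{DLW}. Step inputs then yield unique
maximal solutions, which can be continued while $y,\dots,y^{(r-1)}$ stay bounded,
cf.~\cite{IRS}.

\begin{corollary}\label{Cor}
Let $\yr\in W^{r,\infty}([-\sigma_0,\infty),\R^m)$, and let the initial data
of~\eqref{eq:NL} be those of $\yr$. Assume that $t\mapsto g(\oT(\chi(\yr))(t))$
is Lipschitz and that, for some $L_0$,
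\begin{equation}\label{eq:Lip}
\|\oT(\zeta)-\oT(\chi(\yr))\|_\infty\le L_0\|\zeta-\chi(\yr)\|_\infty
\quad\text{whenever }\|\zeta-\chi(\yr)\|_\infty\le1.
\end{equation}
Fix $\psi,\um,\eps$, and consider the funnel $\lambda\psi$. There are
$c,c_1,c_2>0$ such that, for all sufficiently small $\lambda>0$,
Theorem~\ref{Th:Upper} applies to~\eqref{eq:NL}, with the algorithm run in
rescaled variables. In the original time scale it holds with the constant $c$ and
\[
\Phi(s)=\log(1+s),\qquad T_0=c_1\lambda^{1/r},\qquad H=c_2\lambda^{\ell/r^2}.
\]
\end{corollary}

For $r=1$ and $T=H$, the update rate thus exceeds that of every comparison input
by at most a constant \emph{independent of the funnel width}. The sampling rate
certified in~\cite{DLW} grows like $1/\lambda$. For general $r$ and $T=H$, the
excess rate is $O(\lambda^{-\ell/r^2})$, where $\ell/r^2<1/(r+1)$. By comparison,
already $y^{(r)}=u$ with $\yr=\sin$ needs a rate of order at least
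$\lambda^{-1/(r+1)}$, as one sees by taking an $(r+1)$-th difference of the error
on a piece.

\subsection{Relative degree one and arbitrary funnels}
If $r=1$ and the input can dominate the drift, an additive bound holds without a
narrow funnel, a minimal horizon, or an input margin. Let
$\yr,\psi\in W^{1,\infty}$ and let the initial history be arbitrary. By the
boundedness property of $\oT$, there are $F,g_\pm>0$ and $L\ge0$ such that, along
all outputs that have so far stayed in the funnel,
\[
\|f(\oT(y))-\dot y_{\rm ref}\|+|\dot\psi|\le F,\qquad \|g(\oT(y))\|\le g_+,\qquad
\langle v,g(\oT(y))v\rangle\ge g_-\|v\|^2,
\]
and such that the right-hand sides of~\eqref{eq:NL} along two such outputs differ
by at most $L\psi(t)$ for each $\|u\|\le\um$. Put
$\Lambda:=L+2\|\dot\psi/\psi\|_\infty$.

\begin{proposition}\label{Prop}
In this setting, assume $g_-\um>F$ and $\|e(0)\|<\psi(0)$, and let $T>0$. On each
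interval $[kT,(k+1)T)$, apply a step input with the fewest pieces among those
that are bounded by $\um$ and give $\|e\|<\psi$ on $[kT,(k+1)T]$ for
system~\eqref{eq:NL}. This scheme is initially and recursively feasible. For every
step input $u^*$ on $\Rp$ with $\|u^*\|_\infty\le\um$ and
$\|e^*\|\le(1-\eps)\psi$, the applied input $u$ satisfies
\[
N_t(u)\le N_t(u^*)+c\,(1/T+\Lambda)\,t,\qquad t\in T\N,
\]
where $c$ depends only on $\eps$ and $\theta:=(g_-\um-F)/(g_+\um)$.
\end{proposition}

The threshold $F/g_-$ for $\um$ cannot be lowered, since $\dot y=F+g_-u$ is
unbounded if $g_-\um<F$.

\section{Conclusion}\label{Sec:Concl}
For minimal linear systems, and for the nonlinear systems of Corollary~\ref{Cor},
neither the input bound nor the update rate of sampled-data MPC has to be derived
from worst-case estimates of the drift. Up to a fixed margin and above a horizon
threshold, every input bound that allows tracking by step inputs is admissible,
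and the update rate is within $O(1/T)$ of the offline optimum. For linear systems
the growth of the step response determines the order of the loss, under the
conditions of Theorem~\ref{Th:Lower}.

We have not optimized the constants, and the packing argument makes them at least
exponential in the dimension. Their best dependence on $\eps$ and the efficient
solution of~\eqref{eq:OCP} remain open.

\appendix
\section{Proofs}
We begin with the transfer.

\begin{proof}[Proof of Lemma~\ref{Lem:Transfer}]
In this proof, $c$ denotes structural constants that do not depend on the integer
$T_0$. Let $\Pi$ replace a function by its mean on each cell of length $1/T_0$,
and let $I=[a,a+1]$ with $a=s+i$, $0\le i<T_0$.

\emph{Step 1: Steering with step functions.} For $t\in I$, the kernel
$\sigma\mapsto\me^{A(t-\sigma)}BG(\sigma)$ is bounded and Lipschitz on $I$, with
structural constants. For bounded $v$, the function $v-\Pi v$ has mean zero on
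each cell, and $[a,t]$ contains at most one incomplete cell. Hence
\begin{equation}\label{eq:Avg}
\Big\|\int_a^t\me^{A(t-\sigma)}BG(\sigma)(v-\Pi v)(\sigma)\dd\sigma\Big\|
\le\frac{c\|v\|_\infty}{T_0}.
\end{equation}
Let $\mathcal Rv:=\int_I\me^{A(a+1-\sigma)}BG(\sigma)v(\sigma)\dd\sigma$, and let
$Q$ be the controllability Gramian of $(A,B)$ on $[0,1]$. Then
$(\mathcal S\xi)(\sigma):=G(\sigma)^{-1}B^\top\me^{A^\top(a+1-\sigma)}Q^{-1}\xi$
satisfies $\mathcal{RS}\xi=\xi$ and $\|\mathcal S\xi\|_\infty\le c\|\xi\|$.
By~\eqref{eq:Avg}, the matrix $\mathcal R\Pi\mathcal S$ is within $1/2$ of the
identity for large $T_0$. So every $\xi\in\R^n$ equals $\mathcal R\tilde v$ for a
cellwise constant $\tilde v$ with $\|\tilde v\|_\infty\le c\|\xi\|$.

\emph{Step 2: Interpolation.} The difference $\Delta:=z_1-z_0$ satisfies
$\dot\Delta=A\Delta+BG(v_1-v_0)$ and $\|C\Delta\|\le2\psi_+$. Observability on
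unit intervals gives $\|\Delta\|_\infty\le c$. Define
\[
(\bar z_i,\bar v_i):=(1-i/T_0)(z_0,v_0)+(i/T_0)(z_1,v_1),\qquad 0\le i\le T_0.
\]
These pairs are $3$-plans by convexity. Start the model at $\bar z_i(a)$ with the
input $\Pi\bar v_i$, which is bounded by $(1-\eps)\um$. By~\eqref{eq:Avg}, the
state stays within $c/T_0$ of $\bar z_i$ on $I$. Since
$\bar z_{i+1}-\bar z_i=\Delta/T_0$, it ends within $c/T_0$ of
$\bar z_{i+1}(a+1)$. By Step~1, a cellwise constant correction of size $c/T_0$
removes this defect, and it changes the state on $I$ by at most $c/T_0$.

For large $T_0$, the corrected input is bounded by $\um$ and the output stays
within $\rho$ of $C\bar z_i$. Concatenating over $i=0,\dots,T_0-1$ gives the
transfer.
\end{proof}

Next, fix $s\ge0$. Let $V_s$ be the space of functions
$t\mapsto C(z-\tilde z)(s+t)$, $t\ge0$, where $z$ and $\tilde z$ solve the model
on $[s,\infty)$ with arbitrary constant inputs. It is a vector space of dimension
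at most $\nu:=n+m$. Write $|\varphi|_h:=\max_{0\le t\le h}\|\varphi(t)\|$.

\begin{lemma}\label{Lem:Growth}
There is a structural $D$ such that the following holds for all $s\ge0$ and
$\varphi\in V_s$.
\begin{enumerate}[(i)]
\item If $\Phi=\min\{1,\cdot\}$, then $\|\varphi\|_\infty\le D|\varphi|_1$.
\item If $\Phi=\log(1+\cdot)$, then $|\varphi|_{2h}\le D|\varphi|_h$ for all
$h>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The space $V_s$ does not depend on $s$. By Step~1 above, every state of
$\dot x=Ax+Bu$ is reachable from zero by a step input. Hence each free response
$C\me^{At}\xi$ is a finite linear combination of shifted columns of $S$, and is
bounded. So $V_s$ consists of bounded analytic functions. Both $\|\cdot\|_\infty$
and $|\cdot|_1$ are therefore norms on this finite-dimensional space, and they
are equivalent.

(ii) For type L we use the argument behind Tur\'an's inequality for power sums.
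Write $\varphi(t)=[C,0]\me^{\tilde At}\xi$ with
$\tilde A=\left[\begin{smallmatrix}A&B\\0&0\end{smallmatrix}\right]$. The
eigenvalues of $\me^{\tilde At/\nu}$ lie in the closed unit disc, so the absolute
values of the coefficients of its characteristic polynomial sum to at most
$2^\nu$. The Cayley--Hamilton theorem gives
$\|\varphi(t)\|\le2^\nu\max_{0\le i<\nu}\|\varphi(it/\nu)\|$. Thus
$|\varphi|_h\le2^\nu|\varphi|_{(1-1/\nu)h}$ for all $h$. Iterate $\nu$ times and
use $(1-1/\nu)^\nu<1/2$.

For type I we have $\varphi^{(r)}(t)=G(s+t)v$ with a constant $v$. The $r$-th
difference of $\langle v,\varphi\rangle$ with step $h/r$ gives
$g_-\|v\|(h/r)^r\le2^r|\varphi|_h$. On $[0,2h]$, the function $\varphi$ differs
from its Taylor polynomial of degree $r-1$ at zero by at most
$g_+\|v\|(2h)^r/r!\le c|\varphi|_h$. That polynomial is therefore bounded by
$(1+c)|\varphi|_h$ on $[0,h]$. Its maximum on $[0,2h]$ is larger at most by a
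factor depending on $r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Th:Upper}]
Fix a comparison input $u^*$. If $w\in W$ on $[s,s']$ and $s\le s'\le t\le s+H$,
then~\eqref{eq:H} implies
\begin{equation}\label{eq:Mis}
\Big\|\int_s^{s'}C\me^{A(t-\sigma)}w(\sigma)\dd\sigma\Big\|\le\rho.
\end{equation}
Starting the model from the state that $u^*$ produces in the system, we obtain:
\begin{equation}\label{eq:Cand}
\text{$u^*$ is the input of a $1$-plan on every compact interval of length at
most $H$.}
\end{equation}
For the interval $[0,T_0]$ this plan starts at $x^0$, so the initialization is
possible. Moreover, \eqref{eq:OCP} always has a feasible point. It has a solution
because its cost takes values in $\N$.

\emph{Step 1: Feasibility and (i).} We prove by induction that the algorithm
reaches $t_k$ with an error of level $5$, and that the model solution from
$x(t_k)$ under the input of the current plan gives a $3$-plan on
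$[t_k,t_k+T_0]$. This holds for $k=0$.

Assume it for $k$. If a new plan is chosen at $t_k$, Lemma~\ref{Lem:Transfer}
provides the transfer. Let $l\le k$ be the last index at which a new plan was
chosen. Then $t_k+T-t_l\le H$. Indeed, for $l=k$ this is $T\le H$. For $l<k$,
step $k$ is a hold, so $l\ge j$ and $t_k+T-t_j\le H$.

Let $\hat z$ be the model solution from $x(t_l)$ under the transfer, followed by
the input of the plan. Its error has level $4$ on $[t_l,t_l+T_0]$. On
$[t_l+T_0,t_k+T]$ it coincides with the plan, so its error has level $2$ there.
By~\eqref{eq:Mis}, the error of the system has level $5$ on $[t_k,t_{k+1}]$ as
long as it has not left the funnel. Since $(1-\eps)\psi+5\rho\le\psi-\rho$, it
cannot reach the boundary.

Finally, the model solution from $x(t_{k+1})$ under the input of the plan differs
from $\hat z$ by $\int_{t_l}^{t_{k+1}}\me^{A(t-\sigma)}w(\sigma)\dd\sigma$.
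By~\eqref{eq:Mis}, its error has level $3$ on
$[t_{k+1},t_{k+1}+T_0]=[t_{k+1},t_k+T]$. This completes the induction. All
applied inputs are bounded by $\um$.

\emph{Step 2: Reduction to changes of plan.} Let $t\in\delta\N$, and let $R$ be
the number of steps with $t_k<t$ that use (b) or (c). Since $\delta>T_0$, a hold
causes no jump in $[t_k,t_{k+1})$, not even at $t_k$. In any other step we have
$N(v;[t_k,t_{k+1}))\le N(u^*;[t_k,t_{k+1}))$. This is trivial in case (b) and
follows from~\eqref{eq:Cand} in case (c). The right-hand side is one plus the
number of jumps of $u^*$ in $(t_k,t_{k+1})$. Hence
\begin{equation}\label{eq:R}
N_t(\uM)\le N_t(u^*)+(T_0^2+1)R.
\end{equation}

\emph{Step 3: The number of phases.} A \emph{phase} is a maximal run of steps
that begin with the same value of $j$. It starts with step $j$ and is completed
by the first step $k\ge j$ that uses (c). At that step
$\mathcal C_k=\emptyset$. By~\eqref{eq:Cand}, either $u^*$ jumps in
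$(t_j,t_{k+1}+T_0)$, or $t_{k+1}-t_j>H-T_0\ge H/2$.

The intervals $[t_j,t_{k+1})$ of different phases are disjoint, and so are the
intervals $[t_{k+1},t_{k+1}+T_0)$. Each jump of $u^*$ therefore accounts for at
most two phases. At most one phase that starts before $t$ is not completed by
time $t$. So the number $P$ of phases starting before $t$ satisfies
\[
P\le1+2\big(N_{t+T_0}(u^*)-1\big)+2t/H\le2M.
\]

\emph{Step 4: Changes within a phase.} We show that at most $c\,\Phi(b)$ of the
first $b\ge1$ steps of a phase use (b) or (c). This is trivial if $\Phi(s)=s$.
Option (c) occurs at most once, so it suffices to count reselections.

Let them occur at $k_1<k_2<\dots$, with plans $z_1,z_2,\dots$, each continued to
$[t_j,\infty)$ with its constant input. Put $h_i:=t_{k_i}+T-t_j\in[T,bT]$. For
$i<l$, let $\varphi_{il}:=C(z_i-z_l)(t_j+\cdot)\in V_{t_j}$. Both errors have
level $1$ on $[t_j,t_j+h_i]$. On $[t_j,t_j+h_{i+1}]$, the error of $z_l$ has
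level $1$, while that of $z_i$ does not have level $2$, because $z_i$ was
abandoned. Consequently,
\begin{equation}\label{eq:Sep}
|\varphi_{il}|_{h_i}\le2\psi_+,\qquad|\varphi_{il}|_{h_l}>\rho.
\end{equation}
By comparison of volumes, a seminormed space of dimension at most $\nu$ contains
at most $n_*:=(1+4D\psi_+/\rho)^\nu$ points with mutual distances in
$(\rho,2D\psi_+]$.

If $\Phi=\min\{1,\cdot\}$, apply this to $\|\cdot\|_\infty$. By~\eqref{eq:Sep}
and Lemma~\ref{Lem:Growth}(i), there are at most $n_*$ reselections. If
$\Phi=\log(1+\cdot)$, apply it to $|\cdot|_{2h}$. By~\eqref{eq:Sep} and
Lemma~\ref{Lem:Growth}(ii), at most $n_*$ of the $h_i$ lie in any interval
$[h,2h]$. So there are at most $n_*(1+\log_2b)$ reselections.

\emph{Step 5: Summation.} Let $b_1,\dots,b_P$ be the numbers of steps that the
phases contain before time $t$. Their sum is $t/\delta\le2t/T$. The function
$\Phi$ is concave and nondecreasing with $\Phi(0)=0$, so $p\mapsto p\,\Phi(a/p)$
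is nondecreasing for each $a>0$. Steps~3 and~4 give
\[
R\le c\sum_{i=1}^P\Phi(b_i)\le cP\,\Phi\Big(\frac{2t}{PT}\Big)
\le2cM\,\Phi\Big(\frac{t}{MT}\Big).
\]
With~\eqref{eq:R} this proves~\eqref{eq:Main}. The last claim follows from
$\Phi(s)\le s$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Th:Lower}]
For a unit vector $v$, let $q(t):=\int_0^t\me^{A\sigma}Bv\dd\sigma$, $p:=Cq=Sv$,
and $P(t):=\max_{[0,t]}\|p\|$. A nonzero $p$ is an exponential polynomial, so
\[
p(t)=t^k\me^{\beta t}\big(\pi(t)+o(1)\big)\qquad(t\to\infty)
\]
with a nonzero trigonometric polynomial $\pi$, whose frequencies are arbitrary
reals. The shifts of $\pi$ span a finite-dimensional space. By equivalence of
norms on that space, the maxima of $\|\pi\|$ over unit intervals are bounded away
from zero. By minimality and the assumptions, we can choose $v$ such that
\begin{itemize}
\item $\beta>0$ if $\Phi(s)=s$;
\item $\beta=0$ and $k\ge1$ if $\Phi(s)=\log(1+s)$;
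\item $\beta=k=0$ if $\Phi(s)=\min\{1,s\}$.
\end{itemize}
For $t\ge1$, the quotient $P(t)/(t^k\me^{\beta t})$ then lies between two
positive constants, and $\|q(t)\|\le cP(t)$ by observability.

We construct \emph{blocks} of data on an interval $[0,E)$ that depend on signs
$\xi_1,\dots,\xi_J\in\{\pm1\}$, with two properties.
\begin{enumerate}[(A)]
\item A constant input $u^*$ meets both constraints with margin $\eps$, and its
state $x^*$ satisfies $x^*(0)=0$. Near the end of the block, $x^*=0$, $\yr=0$,
and $d=-Bu^*$.
\item There are disjoint open windows $I_1,\dots,I_J\subset(0,E)$ such that, if
two data sets differ up to the end of the block only in the sign $\xi_i$, the
input of the controller jumps in $I_i$ for at least one of them.
\end{enumerate}

\emph{Step 1: Blocks for unbounded $S$.} Let $\alpha>0$ be small and
$\Gamma:=2+\psi/\alpha$. Put $h_i:=i\kappa T$ if $\beta>0$, and
$h_i:=\kappa^iT$ if $\beta=0$. For a sufficiently large $\kappa\ge3$, independent
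of $T\ge1$,
\begin{equation}\label{eq:Gap}
P(h_{i+1}-T)\ge\Gamma\,P(h_i+1)\qquad\text{for all }i\ge1.
\end{equation}
For $J\ge4$, let $E:=h_{J+1}$ and $\alpha_i:=\alpha/P(h_i+1)$. Let $\omega_i$ be
zero up to $h_i$, one from $h_i+1$ on, and affine in between. Set $\yr:=0$ and
\[
u^*:=\sum_{i=1}^J\xi_i\alpha_iv,\qquad
x^*:=\sum_{i=1}^J\xi_i\alpha_i(1-\omega_i)q,\qquad
d:=-\sum_{i=1}^J\xi_i\alpha_i(\dot\omega_iq+\omega_iBv).
\]
Since $\dot q=Aq+Bv$, we have $\dot x^*=Ax^*+Bu^*+d$. From
$\alpha_{i+1}\le\alpha_i/2$ we get
\[
\|Cx^*(t)\|\le\sum_{i:\,h_i+1>t}\alpha_iP(t)\le2\alpha,\qquad
\|u^*\|\le\frac{2\alpha}{P(1)},\qquad\|d\|_\infty\le c\alpha.
\]
So (A) holds for a small structural $\alpha$.

Let $I_i:=(h_i-T,h_{i+1}-T)$. Flipping $\xi_i$ does not change the data up to
time $h_i$, so the two inputs of the controller agree up to time $h_i-T$. If
neither jumps in $I_i$, they agree before $h_{i+1}-T$. Up to that time the two
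states then differ by $\pm2\alpha_i\omega_iq$. By~\eqref{eq:Gap}, the maximum
$P(h_{i+1}-T)$ is attained in $(h_i+1,h_{i+1}-T]$. At that point the outputs
differ by at least $2\alpha\Gamma>2\psi$, which is impossible. This proves (B).

\emph{Step 2: Blocks for bounded $S$.} Here we use a bisection adversary in the
spirit of~\cite{YZ}. Let $J:=4$. There are $p_0>0$ and $\kappa\ge3$, independent
of $T\ge1$, and times $h_i\in[i\kappa T,i\kappa T+1]$ with $\|p(h_i)\|>p_0$.
Choose continuous functions $\phi_i$ with values in $[0,1]$ and $\phi_i(h_i)=1$,
supported in a subinterval of $(h_i-1,h_i+1)$ on which $\|p\|\ge p_0$. Let
$E:=5\kappa T$, and let $\omega$ be zero up to $h_4+1$, one from $h_4+2$ on, and
affine in between. With $\alpha:=\min\{\um,\psi/\|p\|_\infty\}$ and
$a_i:=\alpha\sum_{l=1}^i\xi_l3^{-l}$, set
\begin{gather*}
u^*:=a_4v,\qquad x^*:=a_4(1-\omega)q,\qquad d:=-a_4(\dot\omega q+\omega Bv),\\
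\yr:=\sum_{i=1}^4\phi_i\Big(a_{i-1}p+\xi_i(1+\eps)\psi\frac{p}{\|p\|}\Big).
\end{gather*}
Again $x^*$ solves the system. Moreover, $\|u^*\|\le\um/2$ and
$\|Cx^*\|\le\psi/2$. We have
$\alpha3^{-i}/2\le\xi_i(a_4-a_{i-1})\le\alpha/2$. On the support of $\phi_i$, the
error is therefore a convex combination of $a_4p$ and a vector of norm
\[
(1+\eps)\psi-|a_4-a_{i-1}|\,\|p\|\le(1+\eps)\psi-\alpha p_0/162.
\]
So (A) holds if $\eps\le\alpha p_0/(324\psi)$, a bound that is less than $1/2$.

Let $I_i:=(h_i-1-T,h_i)$. Flipping $\xi_i$ changes neither $\yr$ up to time
$h_i-1$ nor $d$ up to time $h_i$. If neither input jumps in $I_i$, the two
outputs agree at $h_i$. But the two references differ there by $2(1+\eps)\psi$.
This proves (B).

\emph{Step 3: Counting.} Concatenate $M'\le M$ blocks, with separate signs and
$M'E\le t$. After the last block, keep $u^*$ constant and set $d=-Bu^*$ and
$\yr=0$. By (A), every choice of signs gives bounded data and a comparison input
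with at most $M'$ pieces. By (B), each of the $M'J$ windows contains a jump for
at least half of all choices of signs. Hence some choice gives
\[
N_t(u)-N_t(u^*)\ge M'J/2-M'\ge M'J/4.
\]
Let $KT$ be the length of a block with $J=4$. If $t\ge MKT$, take $M'=M$. In
Step~1 take the largest $J$ with $E\le t/M$, and in Step~2 take $J=4$. In all
three cases $J\ge c\,\Phi(t/(MT))$ with a structural $c>0$. If $KT\le t<MKT$,
take $J=4$ and $M'=\lfloor t/(KT)\rfloor$. Then
$M'\ge t/(2KT)\ge M\,\Phi(t/(MT))/(2K)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{Cor}]
Let $G:=g(\oT(\chi(\yr)))$ and $a:=f(\oT(\chi(\yr)))-y_{\rm ref}^{(r)}$. Since
$\oT(\chi(\yr))$ is bounded, $G$ satisfies the conditions of type~I. Define
$\bar w$ by $e^{(r)}=Gu+a+\bar w$, and extend $e$ by zero to all negative times.
Constants $c$ below do not depend on $\lambda\le1$.

Suppose that $\|u\|\le\um$, $\|e\|\le\lambda\psi$, and $\|\chi(e)\|\le1$ up to
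some time. Then $\|e^{(r)}\|\le c$ up to that time. On a half-line, the
Landau--Kolmogorov inequality states that
$\|e^{(i)}\|_\infty\le c\|e\|_\infty^{1-i/r}\|e^{(r)}\|_\infty^{i/r}$. It yields
$\|e^{(i)}\|\le c\lambda^{1-i/r}$ for $i<r$. For small $\lambda$, the bound
$\|\chi(e)\|\le1$ is therefore never reached while the error is in the funnel,
and the solution can be continued. Causality, \eqref{eq:Lip}, and the local
Lipschitz continuity of $f$ and $g$ give $\|\bar w\|\le c\lambda^{1-\ell/r}$.

Now put $\tilde e(s):=e(\lambda^{1/r}s)/\lambda$, so that
$\tilde e^{(r)}(s)=e^{(r)}(\lambda^{1/r}s)$. This is a system of type~I with
output $\tilde e$ and zero reference, and its constants $g_\pm,g_L,\psi_\pm,\um$
do not depend on $\lambda$. Its mismatch is $B\bar w$, and
$\|C\me^{A\sigma}B\|=\sigma^{r-1}/(r-1)!$. Hence~\eqref{eq:H} holds with the
validity time $c_2\lambda^{-(1-\ell/r)/r}$ for a small $c_2>0$. Apply
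Theorem~\ref{Th:Upper} and multiply all times by $\lambda^{1/r}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{Prop}]
\emph{Step 1: Steering.} Let $\eta:=e/\psi$ and use the time
$s=g_+\um\int_0^t\psi^{-1}$. While $\|\eta\|\le1$, we have
$\mathrm d\eta/\mathrm ds=b+\hat G\,u/\um$. Here $\|\hat G\|\le1$,
$\langle v,\hat Gv\rangle\ge\gamma\|v\|^2$ with $\gamma:=g_-/g_+$, and
$\|b\|\le\gamma-\theta$. Every average $\bar G$ of $\hat G$ satisfies
\[
\|I-\mu\bar G\|\le(1-2\gamma\mu+\mu^2)^{1/2}\le1-\gamma\mu+\mu^2/2,\qquad\mu\ge0.
\]
Put $a:=\eps/2$. Suppose that $\|\eta(s_0)-z\|\le a$ for a centre $z$ with
$\|z\|<1-a$, and apply the constant input $u=-\um(\eta(s_0)-z)/a$. For
$0\le\mu\le\theta$,
\[
\|\eta(s_0+a\mu)-z\|\le a(1-\gamma\mu+\mu^2/2)+a\mu(\gamma-\theta)
\le a(1-\theta\mu/2).
\]
So $\|\eta\|<1$ throughout, and at $s_0+a\theta$ the centre may be moved by up to
$a\theta^2/2$. Given $\|\eta(s_0)\|<1$, start with $z=(1-a)\eta(s_0)$ and move
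the centre along a segment. Then $n_1:=\lceil4/(a\theta^2)\rceil$ pieces, of
total $s$-duration $n_1a\theta$, bring $\eta$ within $a$ of any target of norm at
most $1-\eps$. Repeating this with target zero proves initial and recursive
feasibility.

\emph{Step 2: Counting.} Take as target the value of $\eta^*:=e^*/\psi$ at the
time when the $n_1$ pieces end. Afterwards apply $u^*$ for $\eps/(3\Lambda)$
units of the original time, or indefinitely if $\Lambda=0$. During this period
$\|\dot\eta-\dot\eta^*\|\le\Lambda$ while $\|\eta\|\le1$. Hence
$\|\eta-\eta^*\|\le5\eps/6$ and $\|\eta\|<1$. Repeat the two stages until the end
of $[kT,(k+1)T]$. This gives an admissible input whose number of pieces exceeds
the number of jumps of $u^*$ in $(kT,(k+1)T)$ by at most
$(n_1+1)(1+3\Lambda T/\eps)$. The minimizer has no more pieces. Summing over $k$
completes the proof.
\end{proof}

\end{document}
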